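# Optimal Measurement Directions for a Vector Brownian Motion with Known Initial State: The Principal Axes Lose at Most the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian motion in $\mathbb R^d$ with known initial state is tracked by a Kalman filter over a finite period. Each sensor delivers one scalar measure, at an instant and along a unit direction chosen by the observer, and the sensors may have different error variances. The criterion is the time integral of the mean square error. The best schedule that measures only along the principal axes of the motion is shown to be within a factor $(1+\sqrt5)/2$ of the optimum. No smaller constant is valid in all dimensions. For identical sensors used at a fixed rate over a long period, the principal axes are asymptotically optimal if and only if the motion is isotropic or the sensors are noiseless.

**Index Terms:** Wiener process, Kalman filter, sensor design, optimal sampling.

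## I. Introduction

When the observed phenomenon has several components, the observer must decide where to point each instrument as well as when to use it. For a Brownian motion there is an obvious answer. Its components along the principal axes are independent, so the sensors can be shared among the axes and a scalar timetable computed for each axis. However, an oblique measure informs on several components at once. How much is lost by reducing the problem to scalar ones?

### A. Previous work

The scalar model is due to Aksenov, Amblard, Michel and Jutten [1], [2]. Its sensors have unequal variances, and each is used once, at a freely chosen instant of a finite interval. The optimal instants of one and two measures are determined in [1]. Since the measures are instantaneous and may coincide, the timetables of different axes never conflict in this model. Any advantage of oblique measures therefore comes from their directions.

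The treatment of measurement strategies as an optimal control problem is classical [3], [4]. Independent systems competing for sensors are studied by Lagrangian relaxation in [5], where a sensor looks at one system at a time. Steady-state designs for several random walks are computed in [6].

Free directions are often optimized one step at a time [7], [8]. For a Gauss–Markov channel, Noh, Zoltowski, Sung and Love [8] show that this greedy choice stays on the principal axes, and they describe the joint optimization over time as too complicated. For a static signal and the criterion of information gain, Liu, Chong and Scharf [9] give sufficient conditions for the greedy choice to be optimal, and an example where oblique directions do better. These works do not bound the loss of the principal axes against arbitrary directions for a moving signal.

### B. Contributions of the paper

The initial state is known throughout. Put $\varphi=(1+\sqrt5)/2$.

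The main result (Theorem 1) is that restricting the measures to the principal axes multiplies the optimal cost by less than $\varphi$. This holds for every dimension, positive definite diffusion matrix, duration and list of sensor variances. The constant is approached in high dimension, even with identical sensors (Theorem 6). For identical sensors used at a fixed rate over a long period, Theorem 5 determines exactly when the restriction is harmless.

The main tool is an inequality satisfied by the Kalman covariance under arbitrary directions (Lemma 2). Several ingredients are borrowed: Lagrangian decomposition as in [5], the rounding method of Shmoys and Tardos [10], the bathtub principle [11], and eigenvalue interlacing [12], used in the manner of Krein's spectral shift formula.

Section II defines the model. Section III treats arbitrary sensors over a finite period, and Section IV treats identical sensors over a long period.

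## II. Model Description and Optimization Objective

### A. The model of vector Brownian motion

Let $\theta(t)$, $t\in[0,T]$, be a Brownian motion in $\mathbb R^d$ with $\theta(0)=0$ and increments of covariance $(t-s)Q$, where $Q$ is positive definite. An orthonormal basis $e_1,\dots,e_d$ is fixed in which $Q=\operatorname{diag}(q_1,\dots,q_d)$. Its vectors are the *principal axes*.

There are $n\ge1$ sensors, of variances $v_1,\dots,v_n\ge0$. A *schedule* gives each sensor an instant $t_k\in[0,T]$ and a unit vector $c_k$. The order of the instants is free, and they may coincide. Sensor $k$ returns $c_k^\top\theta(t_k)$ plus an independent centered Gaussian noise of variance $v_k$.

The Kalman error covariance $P(t)$ starts from $P(0)=0$ and satisfies $\dot P=Q$ between measures. Measure $k$ changes it from $P^-$ to

$$P^+=P^--\frac{P^-c_kc_k^\top P^-}{c_k^\top P^-c_k+v_k},\tag{1}$$

with no change if the denominator vanishes. When $v_k>0$ and $P^-$ is invertible, this reads

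$$(P^+)^{-1}=(P^-)^{-1}+v_k^{-1}c_kc_k^\top.\tag{2}$$

For $d=1$, this is the model of [1] with initial variance $v_0=0$ and free order.

### B. The optimization criterion

The cost of a schedule is

$$J=\sum_{j=1}^dJ_j,\qquad J_j=\int_0^TP_{jj}(t)\,dt.$$

A schedule is *axial* if every $c_k$ is one of the $e_j$. In that case $P$ is diagonal and consists of $d$ scalar filters. The infimum of $J$ over all schedules is denoted by $J_{\rm opt}$, and its infimum over axial schedules by $J_{\rm ax}$. A sensor can be discarded by setting $t_k=T$.

If every $v_k$ is replaced by $v_k+\varepsilon$, each $J_j$ decreases to its original value as $\varepsilon\downarrow0$. Indeed, $P_{jj}(t)$ is the infimum, over linear estimators, of errors that are continuous and nondecreasing in $\varepsilon$. The lower bounds below therefore need only be proved for positive variances.

### C. Notation

Write $x_+=\max(x,0)$. Given a *level* $\lambda>0$ and a variance $v\ge0$, let $\rho\in[0,1)$ be the unique solution of

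$$\frac v\lambda=\frac{\rho(1+\rho)}{1-\rho^3}.$$

Put $N=1+\rho+\rho^2$ and

$$a=\frac{\lambda(1+\rho)}N,\qquad b=\rho a,\qquad h=a-b,\qquad z=\frac{a+b}2,$$

$$\gamma(\lambda,v)=\int_b^a(\lambda-x)\,dx=h(\lambda-z)=\frac{\lambda^2(1-\rho^4)}{2N^2}.\tag{3}$$

These quantities are continuous in $(\lambda,v)$. For $\lambda\le0$, set $h=\gamma=0$. Direct substitution gives

$$ab=vh,\qquad a^2(\lambda-a)=b^2(\lambda-b),\qquad b<\tfrac23\lambda<a\le\lambda.\tag{4}$$

By the first relation, a scalar measure of variance $v$ brings the variance of the estimator from $a$ down to $b$. Thus $[b,a]$ is one *tooth* of the sawtooth graph of a scalar filter. Its height is $h$ and its midpoint is $z=\sqrt{vh+h^2/4}$.

**Lemma 1.** *Let $\lambda>0$.*

*(i) If $v>0$ and a measurable set $E\subset(0,\infty)$ satisfies $\int_Ex^{-2}dx\le1/v$, then $\int_E(\lambda-x)_+dx\le\gamma(\lambda,v)$.*

*(ii) The function $\gamma(\cdot,v)$ is convex and continuously differentiable on $\mathbb R$, with derivative $h$.*

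*(iii) If $v>0$ and $p=8/(27v)$, then*

$$\Big(1+\frac1{\lambda p}\Big)^{-1}\le\frac{2\gamma(\lambda,v)}{\lambda^2}\le\min(1,\lambda p).\tag{5}$$

*Proof.* (i) Let $C=a^2(\lambda-a)\ge0$. The function $x^2(\lambda-x)_+$ is unimodal, with maximum $4\lambda^3/27$ at $2\lambda/3$. By (4), the function $(\lambda-x)_+-C/x^2$ is nonnegative on $[b,a]$ and nonpositive elsewhere. Hence

$$\int_E(\lambda-x)_+dx\le\frac Cv+\int_b^a\Big(\lambda-x-\frac C{x^2}\Big)dx=\gamma(\lambda,v),$$

because $1/b-1/a=1/v$.

(ii) For $v=0$, one has $\gamma=\lambda_+^2/2$. For $v>0$, apply (i) to the tooth of another level $\lambda_0$. This gives $\gamma(\lambda,v)\ge\gamma(\lambda_0,v)+h(\lambda_0,v)(\lambda-\lambda_0)$, an inequality which is immediate if $\lambda\le0$ or $\lambda_0\le0$. So the continuous function $h$ is a subgradient at every point.

(iii) The upper bounds follow from $[b,a]\subset[0,\lambda]$ and from $\lambda-x\le4\lambda^3/(27x^2)$. By (3), the lower bound amounts to the nonnegativity of

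$$(1-\rho^4)\Big(8+\frac{27v}\lambda\Big)-8N^2=\frac\rho N\big(11+14\rho-2\rho^2-2\rho^3-5\rho^4-16\rho^5\big).$$

The last polynomial is at least $11-11\rho$. ∎

## III. Arbitrary Sensors over a Finite Period

### A. Overview of the results

**Theorem 1.** *In the model of Section II, for all $d$, $Q$, $T>0$ and $v_1,\dots,v_n\ge0$,*

$$J_{\rm ax}<\varphi\,J_{\rm opt}.$$

Both costs will be compared with one function of $d$ levels $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_d)$:

$$U(\boldsymbol\lambda)=\sum_{j=1}^d\Big(\lambda_jT-\frac{\lambda_j^2}{2q_j}\Big)-\sum_{k=1}^n\mu_k,\qquad\mu_k=\max_j\frac{\gamma(\lambda_j,v_k)}{q_j}.\tag{6}$$

The number $\mu_k$ can be read as the highest price that an axis offers for sensor $k$. By Lemma 1(ii), $U$ is strictly concave on $\mathbb R^d$. It tends to $-\infty$ at infinity, so it has a unique maximizer $\boldsymbol\lambda^*$. Put $R(\boldsymbol\lambda)=\sum_j\lambda_j^2/q_j$.

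**Proposition 2.** *For all positive levels,*

$$\varphi J_{\rm opt}\ge U(\boldsymbol\lambda)+\frac{R(\boldsymbol\lambda)}{2\varphi^2}.$$

**Proposition 3.** *The levels $\lambda_j^*$ are positive, and*

$$J_{\rm ax}\le U(\boldsymbol\lambda^*)+\frac{R(\boldsymbol\lambda^*)}8.$$

Since $2\varphi^2<8$, these propositions imply Theorem 1. They are proved in Subsections III-D and III-E.

### B. Strategy of proof

A measure changes $P^{-1}$ by a matrix of rank one. The eigenvalues of $P$ therefore sweep non-overlapping intervals, and Lemma 1(i) compares their union with a single tooth. This argument handles one level $\ell$, whereas each axis has its own level. A fractional linear transformation of $P$ is used to bring all the levels to $\ell$, while keeping the jumps of rank one. The inequalities obtained for different $\ell$ are then combined.

For the upper bound, the maximizer of $U$ provides a fractional assignment of the sensors to the axes, which is rounded at random.

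### C. An inequality valid for all directions

For a given schedule, put

$$D_j(\lambda)=\Big(q_j\lambda T-\frac{\lambda^2}2-q_jJ_j\Big)_+.$$

**Lemma 2.** *For every schedule and all $\ell,\lambda_1,\dots,\lambda_d>0$,*

$$\sum_{j=1}^d\omega_jD_j(\lambda_j)\le\sum_{k=1}^n\gamma(\ell,v_k),\qquad\omega_j=\min\Big(\frac{\ell^2}{\lambda_j^2},\frac{\ell^3}{\lambda_j^3}\Big).\tag{7}$$

*Proof.* Assume that all $v_k>0$. Measures at time $0$ have no effect, and $P(t)$ is positive definite for $t>0$. Define

$$g_j=\max\Big(1,\frac\ell{\lambda_j}\Big),\qquad A_j=\frac32\Big(\frac1\ell-\frac1{\lambda_j}\Big)_+,$$

$$G=\operatorname{diag}(\sqrt{g_j}),\qquad A=\operatorname{diag}(A_j),\qquad X=G(P^{-1}+A)^{-1}G.$$

Note that $g_j=1$ whenever $A_j\ne0$, and that $X(t)\to0$ as $t\downarrow0$. From $(P^{-1}+A)^{-1}\preceq(P^{-1}+A_je_je_j^\top)^{-1}$ one gets

$$X_{jj}\le\xi_j(P_{jj}),\qquad\text{where }\ \xi_j(x)=\frac{g_jx}{1+A_jx}.\tag{8}$$

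Let $F(y)=\int_0^y(\ell-x)_+dx$ and $f_j=F\circ\xi_j$. The proof follows the evolution of $\operatorname{tr}F(X)$.

*Step 1: at a measure.* By (2), measure $k$ adds $v_k^{-1}G^{-1}c_kc_k^\top G^{-1}$ to $X^{-1}$. This matrix has rank one and trace at most $1/v_k$. The eigenvalues of $X$ before and after the measure therefore interlace:

$$x_1^-\ge x_1^+\ge x_2^-\ge x_2^+\ge\dots\ge x_d^+>0.$$

The set $E=\bigcup_i[x_i^+,x_i^-]$ satisfies $\int_Ex^{-2}dx=\sum_i(1/x_i^+-1/x_i^-)\le1/v_k$. The quantity $\operatorname{tr}F(X)$ drops by $\int_E(\ell-x)_+dx$, which is at most $\gamma(\ell,v_k)$ by Lemma 1(i).

*Step 2: between measures.* One has $XG^{-1}P^{-1}=G-XG^{-1}A=(I-XA)G$. Hence

$$\dot X=(I-XA)GQG(I-AX)=\sum_jq_jg_j\,(I-A_jX)e_je_j^\top(I-A_jX).$$

Put $\eta_j(y)=g_j(1-A_jy)_+^2(\ell-y)_+$. This function is convex and nonincreasing, since it is a product of nonnegative, convex, nonincreasing functions. Then

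$$\begin{aligned}\frac d{dt}\operatorname{tr}F(X)&=\sum_jq_jg_j\,e_j^\top(I-A_jX)^2F'(X)e_j\\&\ge\sum_jq_j\,e_j^\top\eta_j(X)e_j\ \ge\ \sum_jq_j\eta_j(X_{jj})\ \ge\ \sum_jq_jf_j'(P_{jj}).\end{aligned}$$

The second inequality is Jensen's inequality for the spectral measure of $X$ at $e_j$. The third uses (8) and the identity $f_j'=\eta_j\circ\xi_j$.

*Step 3: integration.* Since $F$ is concave and nondecreasing, Jensen's inequality and (8) give $\operatorname{tr}F(X(T))\le\sum_jf_j(P_{jj}(T))$. Steps 1 and 2 now yield

$$\sum_j\mathcal L_j(f_j')\le\sum_k\gamma(\ell,v_k),\tag{9}$$

where, for a continuous function $f$,

$$\mathcal L_j(f)=q_j\int_0^Tf(P_{jj}(t))\,dt-\int_0^{P_{jj}(T)}f(x)\,dx.$$

The function $P_{jj}$ starts from $0$, has slope $q_j$ and jumps only downwards. So $\mathcal L_j(f)$ is the sum of the integrals of $f$ over the intervals crossed by these jumps. In particular, $\mathcal L_j$ is monotone in $f$.

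*Step 4: a linear minorant.* For all $x\ge0$,

$$f_j'(x)\ge\omega_j(\lambda_j-x).\tag{10}$$

If $\lambda_j\le\ell$, this holds because $f_j'(x)=g_j^2(\lambda_j-x)_+$.

Suppose that $\lambda_j>\ell$. Then $x^2f_j'(x)=\xi_j(x)^2(\ell-\xi_j(x))_+$. This expression reaches its maximum $4\ell^3/27$ where $\xi_j(x)=2\ell/3$, that is, at $x_0=2\lambda_j/3$. Therefore

$$f_j'(x_0)=\frac{\ell^3}{3\lambda_j^2},\qquad f_j''(x_0)=-\frac{2f_j'(x_0)}{x_0}=-\frac{\ell^3}{\lambda_j^3}.$$

The right side of (10) is thus the tangent to $f_j'$ at $x_0$. The function $f_j'=\eta_j\circ\xi_j$ is convex because $\xi_j$ is concave, so (10) follows.

Finally, the monotonicity of $\mathcal L_j$ gives both $\mathcal L_j(f_j')\ge0$ and

$$\mathcal L_j(f_j')\ge\omega_j\Big(q_j(\lambda_jT-J_j)-\int_0^{P_{jj}(T)}(\lambda_j-x)\,dx\Big).$$

The last integral is at most $\lambda_j^2/2$. Hence $\mathcal L_j(f_j')\ge\omega_jD_j(\lambda_j)$, and (9) implies (7). ∎

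### D. Derivation of Proposition 2

Fix a schedule and assume that all $v_k>0$. Put

$$y_j=\frac\varphi{\lambda_j},\qquad u_j=y_j^2D_j\Big(\frac{\lambda_j}\varphi\Big)\ge0,\qquad p_k=\frac8{27v_k}.$$

Apply Lemma 2 to the levels $\lambda_j/\varphi$ and to $\ell=1/s$. With the upper bound in (5), this gives

$$\sum_ju_j\min(s,y_j)\le\frac12\sum_k\min(s,p_k)\qquad\text{for all }s>0.$$

Let $\Psi$ be nonnegative, nondecreasing and concave on $[0,\infty)$. On any finite subset of $(0,\infty)$, it agrees with a nonnegative combination of the functions $\min(s,\cdot)$. To see this, interpolate linearly between $(0,0)$ and the given points of the graph, and continue by a constant. Consequently,

$$\sum_ju_j\Psi(y_j)\le\frac12\sum_k\Psi(p_k).\tag{11}$$

Choose

$$\Psi(y)=\min_k\,2\mu_k\Big(1+\frac y{\varphi p_k}\Big).$$

By (6) and the lower bound in (5), for all $j$ and $k$,

$$\frac{\lambda_j^2}{q_j}\le\frac{\mu_k\lambda_j^2}{\gamma(\lambda_j,v_k)}\le2\mu_k\Big(1+\frac1{\lambda_jp_k}\Big).$$

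Thus $\lambda_j^2/q_j\le\Psi(y_j)$. Also, $\Psi(p_k)\le2\mu_k(1+1/\varphi)=2\varphi\mu_k$, which is where the golden ratio enters. By (11),

$$\sum_j\Big(\frac{\lambda_jT}\varphi-\frac{\lambda_j^2}{2\varphi^2q_j}\Big)-J\le\sum_j\frac{D_j(\lambda_j/\varphi)}{q_j}=\frac1{\varphi^2}\sum_ju_j\frac{\lambda_j^2}{q_j}\le\frac1\varphi\sum_k\mu_k.$$

Multiplying by $\varphi$ and using $1-1/\varphi=1/\varphi^2$ proves Proposition 2. ∎

### E. Derivation of Proposition 3

**Lemma 3.** *Consider a scalar motion with diffusion coefficient $q$, a level $\lambda>0$ and a set $S$ of sensors. Let $[b_k,a_k]$ be the tooth of $(\lambda,v_k)$, with height $h_k$ and midpoint $z_k$. Some schedule of these sensors satisfies*

$$qJ\le K(S):=\frac12\Big(qT-\sum_{k\in S}h_k\Big)^2+\sum_{k\in S}h_kz_k.$$

*Proof.* Put $x=qT-\sum_{k\in S}h_k$. Removing $k$ from $S$ changes $K$ by $h_k(x-b_k)$. As long as $x<b_k$ for some $k\in S$, discard that sensor and update $x$. This decreases $K$, and in the end $x\ge b_k$ for every remaining $k$.

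Take the remaining sensors in any order, and use sensor $k$ when the variance has risen to $a_k$. This is possible because, by (4), every $b_k$ is smaller than every $a_{k'}$. After the last measure, let the variance rise to $x$. The total rise is $x+\sum h_k=qT$, so the duration is exactly $T$. A rise from $y$ to $y'$ contributes $(y'^2-y^2)/2$ to $qJ$. Hence $qJ=x^2/2+\sum(a_k^2-b_k^2)/2$, which is the value of $K$ on the remaining set. ∎

Write $\lambda_j=\lambda_j^*$, and let $h_{kj}$, $z_{kj}$, $\gamma_{kj}$ correspond to $(\lambda_j,v_k)$. The subdifferential of a maximum of differentiable convex functions is the convex hull of the active gradients. By Lemma 1(ii), the optimality of $\boldsymbol\lambda^*$ therefore provides weights $x_{kj}\ge0$ with

$$\sum_jx_{kj}=1,\qquad\sum_jx_{kj}\frac{\gamma_{kj}}{q_j}=\mu_k,\qquad q_jT=\lambda_j+\sum_kx_{kj}h_{kj}.\tag{12}$$

The last equation excludes $\lambda_j\le0$.

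These weights are rounded as in [10]. For each axis $j$, sort the sensors by nonincreasing $h_{kj}$. Lay intervals of lengths $x_{kj}$ end to end in this order, starting from $0$, and cut the result at the integers into *slots*. The lengths of the overlaps form a fractional matching between sensors and slots.

The bipartite matching polytope has integral vertices, so this fractional matching is the expectation of a random matching. Every sensor and every slot of full length is matched with probability one. Sensor $k$ goes to axis $j$ with probability $x_{kj}$.

Let $L_j$ be the sum of the heights received by axis $j$. By (12), $\mathbb EL_j=q_jT-\lambda_j$. Let $\bar h_i$ be the largest height that overlaps slot $i$ of this axis, with $\bar h_i=0$ beyond the last slot. Slot $i$ contributes between $\bar h_{i+1}$ and $\bar h_i$ to $L_j$. So $L_j$ stays in an interval of length $\bar h_1\le\lambda_j$, and $\operatorname{Var}L_j\le\lambda_j^2/4$.

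Apply Lemma 3 on each axis. Since $h_{kj}z_{kj}=\lambda_jh_{kj}-\gamma_{kj}$,

$$q_j\,\mathbb EJ_j\le\frac{\lambda_j^2+\operatorname{Var}L_j}2+\lambda_j(q_jT-\lambda_j)-\sum_kx_{kj}\gamma_{kj}.$$

Divide by $q_j$, sum over $j$ and use (12):

$$\mathbb EJ\le U(\boldsymbol\lambda^*)+\sum_j\frac{\operatorname{Var}L_j}{2q_j}\le U(\boldsymbol\lambda^*)+\frac{R(\boldsymbol\lambda^*)}8.\tag{13}$$

Some outcome costs no more than the expectation. This proves Proposition 3, and with it Theorem 1. ∎

### F. Isotropic motion and noiseless sensors

In two cases, only the rounding causes a loss.

**Proposition 4.** *If $Q=qI$, or if all $v_k=0$, then*

$$U(\boldsymbol\lambda^*)\le J_{\rm opt}\le J_{\rm ax}\le U(\boldsymbol\lambda^*)+R(\boldsymbol\lambda^*)/8.$$

*If $Q=qI$ and the sensors form $d$ groups with the same list of variances, then $J_{\rm ax}=J_{\rm opt}$, and it is optimal to give one group to each axis.*

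*Proof.* If $Q=qI$, symmetry and uniqueness give $\boldsymbol\lambda^*=(\lambda,\dots,\lambda)$. Lemma 2 with $\ell=\lambda$ then yields $J\ge U(\boldsymbol\lambda^*)$ for every schedule.

If all $v_k=0$, Lemma 2 with $\ell=\max_j\lambda_j$ yields $\sum_jD_j(\lambda_j)/\lambda_j^2\le n/2$. Hence $\sum_jD_j(\lambda_j)/q_j\le n\max_j\lambda_j^2/(2q_j)=\sum_k\mu_k$, and again $J\ge U(\boldsymbol\lambda)$.

For the last claim, sum the third equation of (12) over $j$. It shows that the heights of each group add up to $qT-\lambda$. Giving one group to each axis therefore realizes the first inequality of (13) with $\operatorname{Var}L_j=0$. ∎

For example, $d$ identical sensors observing an isotropic motion can be used optimally along the $d$ axes, all at the instant given by Proposition 1 of [1] with $v_0=0$.

## IV. Identical Sensors over a Long Period

### A. Overview of the results

In this section all sensors have the same variance $v$, and their number is $n=\lfloor rT\rfloor$. The matrix $Q$, the variance $v$ and the rate $r>0$ are fixed, while $T\to\infty$.

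**Theorem 5.** *If $Q$ is a multiple of the identity or $v=0$, then $J_{\rm ax}-J_{\rm opt}$ stays bounded and $J_{\rm ax}/J_{\rm opt}\to1$. In every other case, $\liminf J_{\rm ax}/J_{\rm opt}>1$.*

**Theorem 6.** *For every $\varepsilon>0$, there are $d$, $Q$ and $r$ such that, with $v=1$,*

$$\liminf_{T\to\infty}J_{\rm ax}/J_{\rm opt}>\varphi-\varepsilon.$$

*The constant of Theorem 1 is therefore the best one valid in all dimensions.*

These theorems are proved in Subsections IV-C and IV-D.

### B. Bounds on the cost function

Put $\zeta(h)=\sqrt{vh+h^2/4}$ and

$$j_{\rm ax}=\min\Big\{\sum_j\zeta(q_j/r_j):\ r_j>0,\ \sum_jr_j=r\Big\}>0.\tag{14}$$

The minimum is attained, because the sum tends to infinity when some $r_j\to0$. An axis measured regularly at rate $r_j$ has a periodic solution of (1), with teeth of height $q_j/r_j$ and mean value $\zeta(q_j/r_j)$.

**Lemma 4.** *(i) $\liminf J_{\rm ax}/T\ge j_{\rm ax}$.*

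*(ii) Suppose that a schedule on $[0,\infty)$ makes $rT+O(1)$ measures up to time $T$. Let $\bar P$ be a bounded covariance trajectory for this schedule, with any $\bar P(0)\succeq0$. Then $J_{\rm opt}\le\int_0^T\operatorname{tr}\bar P\,dt+O(1)$.*

*Proof.* (i) Take axial schedules that realize the lower limit, with $m_j$ sensors on axis $j$. Along a subsequence, $m_j/T\to r_j\ge0$ with $\sum r_j=r$. Fix a positive $h$ with $hr_j<q_j$.

By Lemma 1, $\gamma(\lambda,v)/\lambda\to\infty$ as $\lambda\to\infty$, so the continuous derivative $h(\cdot,v)$ takes every positive value. Choose $\lambda$ with $h(\lambda,v)=h$. Apply Lemma 2 in dimension one, with $\ell=\lambda$, to axis $j$. For large $T$ one has $m_jh\le q_jT$, and so

$$q_jJ_j\ge q_j\lambda T-\frac{\lambda^2}2-m_jh\big(\lambda-\zeta(h)\big)\ge q_j\zeta(h)T-\frac{\lambda^2}2.$$

Letting $h\uparrow q_j/r_j$ gives $\liminf J_j/T\ge\zeta(q_j/r_j)$, with the value $\infty$ if $r_j=0$. It remains to sum over $j$.

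(ii) The Kalman recursion is monotone in the initial covariance, so $P\preceq\bar P$. To respect the budget, omit the measures in a final interval of bounded length. This costs $O(1)$. ∎

### C. Alternating measures

*Proof of Theorem 5.* Suppose first that $Q=qI$ or $v=0$, and let $\Lambda=\max_j\lambda_j^*$. From $U(\boldsymbol\lambda^*)\ge U(0)=0$ one gets

$$n\,\gamma(\Lambda,v)\le d\,\Lambda T\max_jq_j.$$

Since $\gamma(\Lambda,v)/\Lambda\to\infty$ as $\Lambda\to\infty$, the levels stay bounded. Proposition 4 then bounds $J_{\rm ax}-J_{\rm opt}$, and Lemma 4(i) shows that the ratio tends to $1$.

Now suppose that $v>0$ and, after renumbering, $q_1\ne q_2$. Let $(r_j)$ minimize (14), and put

$$h_j=q_j/r_j,\qquad z_j=\zeta(h_j),\qquad s_j=h_j/z_j\in(0,2).$$

At the minimum, $h_j^2\zeta'(h_j)/q_j$ does not depend on $j$, so $h_1\ne h_2$. Since $s_j^{-2}=v/h_j+1/4$, it follows that $s_1\ne s_2$.

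The axes $j\ge3$ are measured regularly at their rates $r_j$. The sensors of the first two axes are pooled and used at intervals $\Delta=1/(r_1+r_2)$. Put $\alpha_j=r_j\Delta$ and

$$\kappa=\sqrt{1-\tfrac14\alpha_1\alpha_2(s_1-s_2)^2}\in(0,1).$$

In the plane of $e_1,e_2$, define

$$Z=\kappa\operatorname{diag}(z_1,z_2),\qquad w_\pm=\big(\sqrt{q_1\Delta},\pm\sqrt{q_2\Delta}\big)^\top,\qquad u_\pm=Z^{-1}w_\pm.$$

The measures alternate between the directions of $u_+$ and $u_-$.

Let $\tau=u_\pm^\top w_\pm$, which does not depend on the sign. Since $q_j\Delta=\alpha_jh_j$ and $vh_j/z_j^2=1-s_j^2/4$,

$$v|u_\pm|^2+\frac{\tau^2}4=\frac1{\kappa^2}\Big[\sum_{j=1}^2\alpha_j\Big(1-\frac{s_j^2}4\Big)+\frac14\Big(\sum_{j=1}^2\alpha_js_j\Big)^2\Big]=1.$$

If the covariance before a measure along $u_\pm$ is $P^-=Z+\frac12w_\pm w_\pm^\top$, then

$$P^-u_\pm=\Big(1+\frac\tau2\Big)w_\pm,\qquad u_\pm^\top P^-u_\pm+v|u_\pm|^2=\Big(1+\frac\tau2\Big)^2.$$

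By (1), the covariance after the measure is $Z-\frac12w_\pm w_\pm^\top$. Moreover,

$$w_+w_+^\top+w_-w_-^\top=2\Delta\operatorname{diag}(q_1,q_2),$$

so a time $\Delta$ later it equals $Z+\frac12w_\mp w_\mp^\top$. This is a periodic trajectory, and its mean trace is $\operatorname{tr}Z=\kappa(z_1+z_2)$. Lemma 4(ii) gives

$$\limsup J_{\rm opt}/T\le j_{\rm ax}-(1-\kappa)(z_1+z_2)<j_{\rm ax},$$

and Lemma 4(i) concludes the proof. ∎

### D. Simultaneous measures

In dimension one, two measures should never coincide at an interior instant [1, Lemma 1]. In higher dimension, simultaneous oblique measures can transfer precision between the axes. A fast axis needs frequent measures of little precision, while a slow axis needs precision but can wait for it.

The construction below serves both needs with the same sensors. It uses an explicit case of the classical decomposition of a positive matrix into rank-one projections [13].

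*Proof of Theorem 6.* Let $B\ge2$ be a power of two, and let $H$ be a $B\times B$ Hadamard matrix: its entries are $\pm1$ and $H^\top H=BI$. Take $v=1$, $r=B$ and $M=\lceil2B^5/\varphi\rceil$. The motion has $B-1$ *fast* axes with $q_j=2B^2$, and $M$ *slow* axes with $q_j=1/(MB^3)$.

*An oblique schedule.* At each positive integer instant, select all the fast axes and one slow axis, taking the slow axes in cyclic order. Index the columns of $H$ by the $B$ selected axes. Put $\pi_j=1/B$ for the fast axes and $\pi_j=B-(B-1)/B$ for the slow one, so that $\sum\pi_j=B$. Use $B$ sensors simultaneously, along the unit vectors

$$c_k=\sum_jH_{kj}\sqrt{\pi_j/B}\;e_j,\qquad k=1,\dots,B.$$

Then $\sum_kc_kc_k^\top=\sum_j\pi_je_je_j^\top$. By (2), the effect is that of one measure of variance $1/\pi_j$ on each selected axis.

In the periodic solution, a fast axis has teeth of height $2B^2$ and mean variance $\sqrt{2B^3+B^4}$. A slow axis has teeth of height $B^{-3}$ and mean variance at most

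$$\Big(\frac1{B^3(B-1)}+\frac1{4B^6}\Big)^{1/2}.$$

Lemma 4(ii) gives

$$\limsup_{T\to\infty}\frac{J_{\rm opt}}T\le B^3\Big(1+\frac2\varphi+O(1/B)\Big).\tag{15}$$

*The axial schedules.* In (14), let the fast axes receive a fraction $\beta$ of the rate. Use $\zeta(h)\ge h/2$ on the fast axes and $\zeta(h)\ge\sqrt h$ on the slow ones. By convexity, the resulting bounds are smallest when the rates are equal within each class. Hence

$$j_{\rm ax}\ge\min_{0<\beta<1}\Big[\frac{B(B-1)^2}\beta+\frac M{B^2\sqrt{1-\beta}}\Big]\ge B(B-1)^2\min_{0<\beta<1}\Big[\frac1\beta+\frac{2/\varphi}{\sqrt{1-\beta}}\Big].$$

The last bracket is convex in $\beta$. Its derivative vanishes at $\beta=1/\varphi$, where $1-\beta=1/\varphi^2$, and its value there is $\varphi(1+2/\varphi)$. Together with Lemma 4(i) and (15), this gives

$$\liminf_{T\to\infty}\frac{J_{\rm ax}}{J_{\rm opt}}\ge\varphi-O(1/B).$$

It remains to take $B$ large. ∎

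## V. Conclusion and Perspectives

For a vector Brownian motion with known initial state, the best combination of scalar timetables on the principal axes is within the golden ratio of the optimum, whatever the sensor variances. The extremal example explains the constant. Oblique measures give the fast and the slow axes nearly the full benefit of every sensor. An axial schedule has to split the sensors into fractions $\beta$ and $1-\beta$, which multiplies the two costs by $1/\beta$ and $1/\sqrt{1-\beta}$. When these factors are equal, their value is $\varphi$.

Several questions remain open. The extremal examples need a growing dimension, and the best constant for a fixed $d\ge2$ is not determined here. Neither is the optimal schedule for an anisotropic motion with noisy sensors: the alternating schedule improves on the axes, but is not claimed to be optimal. Finally, an uncertain initial state can make it optimal to measure at time zero, as in the first regimes of [1], and Theorem 1 does not cover that case.

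## Appendix: Pseudo-code for the axial schedule

The following procedure returns a random axial schedule. By (13) and Proposition 2, its expected cost is less than $\varphi J_{\rm opt}$.

1. Maximize the concave function (6), and find weights $x_{kj}$ satisfying (12).
2. Assign the sensors to the axes by the random matching of Subsection III-E.
3. On each axis $j$, with assigned set $S_j$, remove a sensor $k$ as long as $q_jT-\sum_{i\in S_j}h_{ij}<b(\lambda_j^*,v_k)$ for some $k\in S_j$.
4. On each axis $j$, use the remaining sensors one after another, sensor $k$ when $P_{jj}$ reaches $a(\lambda_j^*,v_k)$.

## References

[1] A. Aksenov, P.-O. Amblard, O. Michel and C. Jutten, "Optimal measurement times for a small number of measures of a Brownian motion over a finite period," arXiv:1902.06126, 2019.

[2] A. Aksenov, P.-O. Amblard, O. Michel and C. Jutten, "Optimal measurement times for observing a Brownian motion over a finite period using a Kalman filter," in *Proc. LVA/ICA*, 2017.

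[3] M. Athans, "Optimal measurement strategies for linear stochastic systems," MIT Lincoln Laboratory, Technical Note 1971-12, 1971.

[4] R. K. Mehra, "Optimization of measurement schedules and sensor designs for linear dynamic systems," *IEEE Trans. Automat. Control*, vol. 21, pp. 55–64, 1976.

[5] J. Le Ny, E. Feron and M. A. Dahleh, "Scheduling Kalman filters in continuous time," arXiv:0810.5148, 2008.

[6] H. Singhal and G. Michailidis, "Optimal experiment design in a filtering context with application to sampled network data," *Ann. Appl. Stat.*, vol. 4, pp. 78–93, 2010.

[7] F. Jiang, J. Chen and A. L. Swindlehurst, "Linearly reconfigurable Kalman filtering for a vector process," arXiv:1212.3376, 2012.

[8] S. Noh, M. D. Zoltowski, Y. Sung and D. J. Love, "Pilot beam pattern design for channel estimation in massive MIMO systems," arXiv:1309.7430, 2013.

[9] E. Liu, E. K. P. Chong and L. L. Scharf, "Greedy adaptive compression in signal-plus-noise models," arXiv:1202.3913, 2012.

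[10] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Programming*, vol. 62, pp. 461–474, 1993.

[11] E. H. Lieb and M. Loss, *Analysis*, 2nd ed., American Mathematical Society, 2001, Section 1.14.

[12] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013, Section 4.3.

[13] P. A. Fillmore, "On sums of projections," *J. Funct. Anal.*, vol. 4, pp. 146–152, 1969.
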